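# Memoryless Planning with Core Sets at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online planner that starts afresh in every state does not execute any policy that it computes. It executes their state-by-state average. We ask whether this costs samples. For the plug-in planner it does: with effective horizon $H$, value loss $\varepsilon$ can require $\tilde\Omega(H^5/\varepsilon^2)$ samples per state-action pair, although $\tilde O(H^3/\varepsilon^2)$ suffice when one plug-in policy is kept. We show that the cost can be avoided. If the dynamics are convex combinations of those of $m$ core pairs, a polynomial-time planner that retains nothing between calls achieves loss $\varepsilon\le1$ from every state with $\tilde O(mH^3/\varepsilon^2)$ queries per call. This bound is independent of the number of states and optimal up to logarithms. It improves the best available memoryless bound by a factor of $H^2$, even for tabular MDPs.

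## 1 Introduction

In online planning for a Markov decision process (MDP), a planner receives a state, queries a simulator, and returns one action [1]. Shariff and Szepesvári [2] make this efficient in large MDPs using a small core set whose features cover all other features. Their method solves a new linear program, from new samples, at each state it visits. They bound the error of one decision and then multiply by the effective horizon $H$ to bound the loss of the resulting policy.

Multiplying the error by $H$ multiplies the sample size by $H^2$. Planners that compute one policy and keep it avoid this factor: with $m$ state-action pairs, or $m$ core pairs that span the dynamics, they need only $\tilde O(mH^3/\varepsilon^2)$ samples [4, 5, 8, 9]. Their analyses rely on all decisions being made from the same estimates, so that the errors telescope along a trajectory. With fresh samples at each step, the errors no longer telescope. The best guarantee we know of in that case is $\tilde O(mH^5/\varepsilon^2)$, obtained by estimating the optimal action values to accuracy $\varepsilon/H$ and acting greedily [3, 9, 10]. This raises a question that appears not to have been studied:

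*Is the extra factor of $H^2$ the unavoidable price of solving a separate problem in each state?*

**Our Contributions.** We show that the factor is real for the natural planner (Theorem 1), and that a different memoryless planner removes it (Theorem 3). That planner is minimax optimal up to logarithms (Proposition 4). It uses the current state as evidence about which plan it would have been following if it could remember one.

We assume more about the dynamics than [2] does. However, the assumption only needs to hold to within $1/(2H)$ in total variation, however small $\varepsilon$ is, provided the features approximate the optimal action values (Corollary 5).

**Paper Organization.** Sections 1.1 and 1.2 give background, and Section 2 states the problem. Section 3 shows how replanning fails and gives a condition that prevents failure. Section 4 presents the algorithm and the main result. Sections 5 and 6 discuss related work and conclude. All proofs are in Appendix A.

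**Notation.** We write $\Delta_m$ for the probability simplex in $\mathbb R^m$, $e_i$ for the basis vectors, and $\|\cdot\|$ for the maximum norm. Inequalities and absolute values of vectors are entrywise. A scalar added to a vector is added to every entry.

### 1.1 Background

We consider a finite MDP with $A$ actions, transition laws $P_{sa}$, mean rewards $r_{sa}\in[-1,1]$, and discount $\gamma\in[1/2,1)$. The effective horizon is $H=1/(1-\gamma)$. A policy $\pi$ is stationary and may be stochastic. Its value function is $v_\pi$, and the optimal value functions are $v^*$ and $q^*$. The *gap* of action $a$ at state $s$ is $v^*(s)-q^*(s,a)$. The *value loss* of $\pi$ is $\|v^*-v_\pi\|$.

### 1.2 Occupancy Measures

The variables of the dual linear program of an MDP are discounted state-action occupancy measures. A policy is read out of such a measure by conditioning on the state.

Several policies can therefore be averaged in two ways. Averaging their occupancy measures and then conditioning preserves their mean value under the start distribution [11]. Averaging their action probabilities state by state has no such guarantee. Replanning performs the second kind of averaging, and our aim is to make it imitate the first.

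## 2 Problem Definition

A *memoryless planner* is a randomized algorithm that receives a state $s_0$, queries a simulator, and returns an action. Different calls share no samples, random bits, or other information. The planner induces the policy $\pi(a|s_0)=\Pr(\text{it returns }a\text{ on input }s_0)$. Its value loss is that of $\pi$, as in [1, 2].

**Assumptions.**

1. *Core Pairs:* The planner is given state-action pairs $x_1,\dots,x_m$. For any $(s,a)$ it can access a vector $z(s,a)\in\Delta_m$, and $z(x_i)=e_i$. Write $P_i,r_i$ for the transition law and mean reward of $x_i$.
2. *Linear Dynamics:* $P_{sa}=\sum_i z_i(s,a)P_i$ and $r_{sa}=\sum_i z_i(s,a)r_i$.
3. *Simulator:* A query at $x_i$ returns a state $s'\sim P_i$ and a reward $\hat r\in[-1,1]$ with mean $r_i$.

This is the anchor model of [8, 9]. Every tabular MDP with $S$ states satisfies it with $m=SA$.

A policy defines a Markov chain on core indices: from $i$, draw $s\sim P_i$, then $a\sim\pi(\cdot|s)$, then the next index from $z(s,a)$. Let $M_\pi$ be its transition matrix and let $G_\pi=(I-\gamma M_\pi)^{-1}$. With $r=(r_i)$, the action values at the core pairs are $q_\pi=G_\pi r$. We also write $q^*\in\mathbb R^m$ for the optimal ones, so that $q^*(s,a)=z(s,a)^\top q^*$.

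For $u\in\mathbb R^m$ and a function $c(s,a)$, define
$$v_u(s)=\max_a z(s,a)^\top u,\qquad (\mathcal Bu)_i=r_i+\gamma P_iv_u,\qquad c^\pi_i=\sum_{s,a}P_i(s)\pi(a|s)c(s,a).$$
An action attaining the maximum is *greedy* for $u$. Ties are broken by a fixed rule.

## 3 Tilted Flows — A Certificate for the Mean Policy

The *plug-in planner* draws $n$ samples from every pair in each call and returns an optimal action of the empirical MDP. In the tabular case, this is the sample-average version of the program CoreLP of [2].

**Theorem 1 (Plug-in replanning).** *There are constants $c_1,H_0>0$ with the following property. For all $H\ge H_0$ and $n\ge H^3$, there is an MDP with $O(\log H)$ states and four actions in which the plug-in planner has value loss at least*
$$\frac{c_1H^{5/2}}{\sqrt n\,\log H}.$$

Thus the loss can exceed $\varepsilon$ with $n$ of order $H^5/(\varepsilon\log H)^2$. The MDP has four short corridors leading from a hub to equally good destinations. Each call picks the destination that looks best in its own sample. Inside a corridor, about three calls in four turn back, and the agent is unlikely to arrive within the horizon.

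Averaging the occupancy measures of the four plans would solve this example. From the hub, only plan $j$ enters corridor $j$, so conditioning on the state keeps the agent moving outward. In general, however, this only controls the loss under one start distribution.

To control every start state, we give slightly more weight to paths that have accumulated more cost. For $\mu\in\mathbb R^m$ and a function $w(s,a)$, define the *flow*
$$F_w(\mu,\pi)=\sum_i\mu_i\sum_{s,a}P_i(s)\,\pi(a|s)\,w(s,a)\,z(s,a)\in\mathbb R^m .$$
It is linear in each of $w$, $\mu$ and $\pi$. We write $F$ for $F_1$.

**Proposition 2 (Tilted flows).** *Let $c\ge0$, $\kappa>0$ and $\lambda\ge0$, with $\kappa c\le1$ on the actions used by $\pi$. If some $\mu\ge1$ satisfies $F_{1+\kappa c}(\mu,\pi)\le(1+\lambda/H)\mu$, then*
$$\|G_\pi c^\pi\|\le\frac2\kappa\big(\lambda+\log\|\mu\|_1\big).$$

We will use estimated gaps as the cost $c$, so that $G_\pi c^\pi$ is essentially the value loss. The bound has no factor of $H$, and its hypothesis is linear in $\pi$. It can therefore be verified in expectation over a single call.

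## 4 CoreFlow — A Memoryless Planning Algorithm

Each call builds a random policy $f$ without looking at $s_0$ and returns $a\sim f(\cdot|s_0)$. The induced policy is $\pi=\mathbb Ef$. For sufficiently large absolute constants $C_0,C_1$, set
$$L=\lceil C_0\log(mAH/\varepsilon)\rceil,\quad \delta=\frac{\varepsilon}{C_1L^3},\quad \kappa=\frac1{10^4\delta L^2},\quad \rho=\frac1{HL},\quad \eta=\frac1{20},$$
$$T=\lceil HL\rceil,\qquad n_0=\lceil4000HL\rceil,\qquad N=\lceil mHL/\rho^2\rceil,\qquad K=2L.$$

**Plans and libraries.** A *plan* is a sequence $\omega=(u_0,\dots,u_T)$ of vectors in $\mathbb R^m$. At time $t$ it acts greedily for $u_{t+1}$. Its *cost function* is
$$c_\omega(s,a)=\frac1T\sum_{t=1}^T\big[v_{u_t}(s)-z(s,a)^\top u_t\big]\ge0 .$$
We need about $mH$ plans, but can afford the data for only polylogarithmically many. A *library* is a stored sample from which any number of plans can be drawn. It accesses its data only through very noisy bits. As a result, the mean of any fixed, suitably bounded positive statistic of the plans is almost the same for all typical libraries. Lemma 6 states this precisely.

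**Erasing labels.** In a simulated path we know which plan is being followed. At the real state $s_0$ we do not, and we cannot evaluate the probabilities $P_i(s_0)$ needed to infer it. The subroutine Erase replaces a rule that uses such a label by one that uses only the state.

Its inputs are a sampler of label–state pairs $(\ell,s)$, nonempty polytopes $U(s)$, a choice $x(\ell,s)\in U(s)$, and affine maps $\Psi(s,\cdot):U(s)\to\mathbb R^m$.

It first computes the average $\hat y$ of $\Psi(s,x(\ell,s))$ over $N$ samples. It then draws $N-1$ further states and a uniform position $j\in\{1,\dots,N\}$. Its output is a function $\hat x$, evaluated at a state $s$ as follows. Insert $s$ at position $j$, obtaining $s_1,\dots,s_N$. Use a fixed deterministic solver, which is not told $j$, to find $x_k\in U(s_k)$ with
$$\frac1N\sum_{k=1}^N\Psi(s_k,x_k)\le(1+3\rho)\hat y+\frac{6L}{\rho N}.\tag{1}$$
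If this linear program is infeasible, use fixed default points. Return $\hat x(s)=x_j$.

**Algorithm 1 (CoreFlow).**

*Subroutine Rollout:*

1. Collect a new library and draw $mn_0$ plans from it. Let $\hat c$ be the average of their cost functions.
2. Simulate one path per plan with fresh queries, starting $n_0$ paths at each core index. For $t<T$, draw $s_t\sim P_{i_t}$, take $a_t$ greedy for the plan's $u_{t+1}$, and draw $i_{t+1}\sim z(s_t,a_t)$. Set $W_0=1$ and
$$W_{t+1}=\min\{1+\eta,\ W_t(1+\kappa\hat c(s_t,a_t))\}.$$
3. Set $\hat\mu=n_0^{-1}\sum_{\text{paths}}\sum_{t<T}\gamma^tW_te_{i_t}$.
4. Obtain a policy $g$ from Erase with the following inputs, and return $(\hat\mu,g)$.
   - The label is a path and a time $t<T$, drawn with probability proportional to $\gamma^tW_t$. The state is a fresh draw from $P_{i_t}$.
   - The choice is the action of that path's plan at time $t$ in this state.
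   - $U(s)$ consists of the distributions over actions that are greedy at $s$ for some vector of some drawn plan.
   - $\Psi(s,p)=\frac12\sum_ap(a)(1+\kappa\hat c(s,a))z(s,a)$.

*Main routine, on input $s_0$:*

5. Run Rollout independently $K+1$ times, obtaining $(\mu_k,g_k)$. For $x\in[-1,1]$, put $f_x=\frac{1+x}2g_1+\frac{1-x}2g_2$.
6. Set $\xi_1\equiv1$. For $k=2,\dots,K+1$, obtain $\xi_k$ from Erase with the following inputs.
   - The label is $i$, drawn with probability proportional to $\mu_{1,i}$. The state is drawn from $P_i$.
   - The choice is $w_{k,i}\,\xi_{k-1}(s)$, where $w_{k,i}$ is $1-\mu_{k,i}/\mu_{1,i}$ clipped to $[-\frac12,\frac12]$.
   - $U(s)=[-2^{1-k},2^{1-k}]$ and $\Psi(s,x)=\sum_af_x(a|s)z(s,a)$.
7. Let $\xi=\sum_{k=2}^K\xi_k$ and $f(\cdot|s)=f_{\xi(s)}(\cdot|s)$. Return $a\sim f(\cdot|s_0)$.

The policy $g$ balances the flow of its own random measure $\hat\mu$. Proposition 2 needs balance for one fixed measure, to relative accuracy $O(1/H)$. Steps 5–7 correct for the correlation between $g$ and $\hat\mu$ using only logarithmically many libraries.

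**Theorem 3 (CoreFlow).** *Suppose Assumptions 1–3 hold and $\varepsilon\in(0,1]$. Then Algorithm 1 is a memoryless planner with value loss at most $\varepsilon$. Each call uses $\mathrm{poly}(m,A,H,1/\varepsilon)$ computation and*
$$O\!\left(\frac{mH^3}{\varepsilon^2}\log^{13}\frac{mAH}{\varepsilon}\right)$$
*simulator queries.*

A call returns only one action, so lower bounds for returning a whole policy do not apply directly. The usual argument [3] adapts easily.

**Proposition 4.** *Let $H\ge100$ and $\varepsilon\in(0,1]$, and let $m=2^{d+2}+2$ for an integer $1\le d\le H$. A memoryless planner with value loss at most $\varepsilon$ on all tabular MDPs with $m$ state-action pairs makes $\Omega(mH^3/\varepsilon^2)$ expected queries in some call.*

Assumption 2 can be relaxed considerably when the features fit the optimal action values.

**Corollary 5 (Weak features).** *Suppose Assumptions 1 and 3 hold, and every $P_{sa}$ is within total variation distance $1/(2H)$ of $\sum_iz_i(s,a)P_i$. Let $\varphi(s,a)=\sum_iz_i(s,a)\varphi(x_i)$ be features, and let*
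$$\varepsilon_{\rm approx}=\inf_\theta\max_{s,a}|q^*(s,a)-\varphi(s,a)^\top\theta|.$$
*Then Algorithm 1 has value loss at most $2\varepsilon+16H\varepsilon_{\rm approx}$.*

The rewards need not be linear here, and the error in the dynamics contributes no additive term.

## 5 Related Work

The memoryless protocol is due to Kearns, Mansour and Ng [1]. In that protocol, the CoreStoMP algorithm of [2] needs only features for $v^*$. With $k$ core states it achieves loss $O(H^2\varepsilon_{\rm approx})+\varepsilon$ using $\tilde O(k^2AH^6/\varepsilon^2)$ queries, where the approximation error refers to $v^*$. On tabular MDPs, where both results apply, Theorem 3 reduces $S^2AH^6/\varepsilon^2$ to $SAH^3/\varepsilon^2$.

**Planning with a Stored Policy.** The $H^3$ rate was established for values in [3] and for policies in [4, 5]. Recent work sharpens the logarithmic factor [6] and the space requirement [7]. The anchor model is treated in [8, 9], and Neu and Okolo [12] use core pairs to compute a compact global policy. These guarantees concern a policy that is computed once and then followed. Theorem 1 shows that such guarantees need not survive replanning.

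**Consistency Between Runs.** Resampling a model at each step is known to harm exploration in Thompson sampling [13]. Theorem 1 is a related effect in planning. Replicable algorithms seek agreement between runs. Those of Karbasi et al. [14] have $H^5$ dependence, and their exactly replicable versions also use shared randomness. Our calls may disagree completely about which action to take.

**Techniques.** Several ingredients are borrowed.

- Plans are computed by variance-reduced value iteration [4], analyzed by a total variance argument [3], and executed as nonstationary policies [15].
- The exponential moments of accumulated cost follow Khasminskii [16].
- The library combines randomized response [17], stable medians [18], and tensorization of hypercontractivity [19].
- Erase hides the real input among sampled ones, as in replica–surrogate matching [20].
- Step 6 is a moment-matching version of the geometric-series estimator of a reciprocal [21].

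What is new is the use of a tilted flow to certify the mean policy, and its realization without memory at the optimal query cost.

## 6 Conclusions

When core pairs span the dynamics, discarding all information between calls costs at most a polylogarithmic factor in the queries of a call. This holds even though the plug-in planner pays a factor of $H^2$, up to logarithms.

We have not optimized the logarithmic factors, and we do not treat $\varepsilon>1$. We also make no claim of an $H^3$ rate under the assumptions of [2] alone, since Corollary 5 still uses coarse information about the dynamics.

# Appendix

## Index of Notation

| Symbol | Meaning |
|---|---|
| $M_\pi,\ G_\pi,\ \mathcal B$ | core transition matrix, its resolvent, and the Bellman operator |
| $F_w(\mu,\pi)$ | flow out of $\mu$ under $\pi$, weighted by $w$ |
| $c_\omega,\ \hat c,\ \bar c$ | cost of a plan, its sample average, and its expectation |
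| $\hat\mu,\ \mu$ | tilted occupancy from Rollout, and its expectation |
| $b$ | tolerance for Bellman residuals, defined in (2) |

## A Proofs

### A.1 Proof of Theorem 1 — Plug-in Replanning

Put $d=\lceil\log_2 4H\rceil$, $\theta=1/(1-\gamma^2)$, and $\nu=c_0\sqrt{H^3/n}/d$, where $c_0$ is a small constant.

The states are a hub, a zero-reward absorbing sink, and corridor states $(j,k)$ for $1\le j\le4$ and $1\le k\le d$. At the hub, action $j$ leads to $(j,1)$. For $k<d$, action 1 moves one step outward and the others move one step inward. Each of these moves pays $(1-\gamma)\theta-\nu$.

At a tip $(j,d)$, action 1 pays 1, and it stays put with probability $\gamma$ and otherwise enters the sink. The other actions pay 0 and enter the sink. Each tip thus has value $\theta$, and the planner always takes action 1 there.

The empirical value of tip $j$ is $\hat\theta_j=(1/H+\gamma N_j/n)^{-1}$, where the $N_j\sim\mathrm{Bin}(n,1/H)$ are independent. Reaching tip $j$ in $k$ steps has empirical value
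$$\theta-\nu H+\gamma^kX_j,\qquad X_j=\hat\theta_j-\theta+\nu H .$$
Let $E$ be the event that all $X_j$ lie in $(0,2\nu H)$ and differ pairwise by more than $4d\nu$. From any non-tip corridor state or the hub, every tip is within $2d$ steps. On $E$ we have $(1-\gamma^{2d})X_j\le4d\nu$, so the planner steps toward the tip with the largest $X_j$.

We bound $\Pr(E^c)$. Since $|\hat\theta_j-\theta|\le H^2|N_j/n-1/H|$, Chebyshev's inequality gives
$$\Pr(|\hat\theta_j-\theta|\ge\nu H)\le\Big(\frac d{c_0H}\Big)^2,\qquad \Pr(N_j>2n/H)\le H/n.$$
If $N_j,N_{j'}\le2n/H$, then $|\hat\theta_j-\hat\theta_{j'}|\ge H^2|N_j-N_{j'}|/(18n)$. A difference of at most $4d\nu$ then forces $|N_j-N_{j'}|\le72c_0\sqrt{n/H}$. The largest atom of the binomial is $O(\sqrt{H/n})$, so this has probability $O(c_0+\sqrt{H/n})$. Taking $c_0$ small and then $H_0$ large gives $\Pr(E^c)\le1/12$.

By symmetry, the induced policy moves outward in a corridor with probability at most $\frac14+\frac1{12}=\frac13$. Hence $2^{\text{depth}}$ is a supermartingale there. Each excursion from the hub reaches a tip with probability at most $2^{1-d}\le1/(2H)$, so the arrival time $\tau$ satisfies $\Pr(\tau\le H)\le\frac12$. For large $H$, the loss at the hub is
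$$\nu H(\gamma^d-\mathbb E\gamma^\tau)\ge\nu H\Big(\gamma^d-\frac12-\frac1{2e}\Big)\ge\frac{\nu H}4.\qquad\blacksquare$$

### A.2 Proof of Proposition 2 — Tilted Flows

Let $\tilde M$ be the nonnegative matrix with rows $F_{1+\kappa c}(e_i,\pi)$. The hypothesis gives $\mu^\top\tilde M\le e^{\lambda/H}\mu^\top$. Since $\mu\ge1$, the chain started at index $i$ satisfies
$$\mathbb E_i\prod_{k<t}\big(1+\kappa c(s_k,a_k)\big)=(\tilde M^t\mathbf 1)_i\le\mu^\top\tilde M^t\mathbf 1\le e^{\lambda t/H}\|\mu\|_1 .$$
Apply Jensen's inequality and $\log(1+x)\ge x/2$ on $[0,1]$:
$$\mathbb E_i\sum_{k<t}c(s_k,a_k)\le\frac2\kappa\Big(\frac{\lambda t}H+\log\|\mu\|_1\Big).$$
Now average over an independent $t$ with $\Pr(t>k)=\gamma^k$, which has mean $H$. The left side becomes $(G_\pi c^\pi)_i$. ∎

### A.3 Proof of Theorem 3 — Value Loss of CoreFlow

Constants in $O(\cdot)$ are absolute. We choose $C_1$ first and then $C_0$. A quantity is *negligible* if it is at most $e^{-L}$ times a fixed polynomial in $m,A,H,1/\varepsilon,L$. Only finitely many such polynomials occur. A large $C_0$ therefore makes each negligible quantity smaller than the inverse polynomials it is compared with below.

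Let $\sigma_i^2$ be the variance of $v^*$ under $P_i$, and define
$$b_i=\delta\big(\sigma_i^2/H^2+1/H\big),\qquad \psi_i=(q_i^*/H)^2\in[0,1].\tag{2}$$
If a policy $\pi$ uses only actions of gap at most $\Gamma$, then
$$b\le\delta\Big(M_\pi\psi-\psi+\frac{5+2\Gamma}H\Big),\qquad G_\pi b\le\delta(6+2\Gamma).\tag{3}$$
To see this, note that such actions satisfy
$$v^*(s)^2\le q^*(s,a)^2+2H\Gamma\le H^2z(s,a)^\top\psi+2H\Gamma.$$
Also $|q_i^*-P_iv^*|\le2$, so $(P_iv^*)^2\ge H^2\psi_i-4H$. These give the first bound. The second follows because $G_\pi(M_\pi\psi-\psi)=-\psi+G_\pi M_\pi\psi/H\le1$.

Call a plan *accurate* if $\|u_t-q^*\|\le\delta$ for all $t$ and $|u_t-\mathcal Bu_{t+1}|\le b$ for all $t<T$. The proof of the next lemma is deferred to A.4.

**Lemma 6 (Library).** *There is a law $Q$ on plans and a way to collect a library $\mathcal L$ using $O(mH^3L^6/\delta^2)$ queries, with the following properties. Plans can be drawn from $\mathcal L$ in polynomial time without further queries. They are i.i.d. given $\mathcal L$, and each has marginal law $Q$. Moreover:*

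*(a) A plan with law $Q$ is accurate except with negligible probability.*

*(b) For each fixed function $h$ from plans to $[1,e^L]$,*
$$\Pr\big(\,|\mathbb E[h(\omega)\mid\mathcal L]-\mathbb E_Qh|>\eta\,\mathbb E_Qh\big)\le e^{-L}.$$

For the analysis, replace every inaccurate plan by the accurate plan $(q^*,\dots,q^*)$. This is a fixed map on plans, so (b) still holds. A call draws polynomially many plans, so its action distribution at each state changes by a negligible amount in total variation. The value of the induced policy changes by at most $2H^2$ times that amount. **We therefore assume from now on that all plans are accurate.**

Call an action *admissible* if its gap is at most $2\delta$. All actions used by the plans, by $g$, and by $f$ are admissible. On admissible actions $c_\omega\le4\delta$, so $\kappa\hat c\le1$. Both uses of Erase therefore have $\Psi\in[0,1]^m$.

For a plan, let $\bar u=T^{-1}\sum_{t=1}^Tu_t$. For every policy $\pi$,
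$$r+\gamma M_\pi\bar u+\gamma c_\omega^\pi=\frac1T\sum_{t=1}^T\mathcal Bu_t.$$
The right side is within $b$ of $\bar u+(u_0-u_T)/T$. Since $2\delta/T\le b$, we obtain
$$|r+\gamma M_\pi\bar u+\gamma c_\omega^\pi-\bar u|\le2b,\qquad\|\bar u-q^*\|\le\delta.\tag{4}$$
These inequalities are preserved by averaging over plans. They therefore hold for $\hat c$ and for $\bar c=\mathbb E_Qc_\omega$, each with the corresponding average of $\bar u$.

**Lemma 7 (Erase).** *Suppose $\Psi$ takes values in $[0,1]^m$. For a fresh sample $(\ell,s)$,*
$$\mathbb E\,\Psi(s,\hat x(s))\le(1+3\rho)\,\mathbb E\,\Psi(s,x(\ell,s))+\frac{7\rho}{mH}.$$

*Proof.* Let $y=\mathbb E\Psi(s,x(\ell,s))$ and $x^\circ(s)=\mathbb E[x(\ell,s)\mid s]\in U(s)$. Since $\Psi(s,\cdot)$ is affine, $\mathbb E\Psi(s,x^\circ(s))=y$. After $s$ is inserted, $s_1,\dots,s_N$ are i.i.d. and independent of $j$.

Put $\tau=2L/(\rho N)$. By Bernstein's inequality, both $\hat y$ and $N^{-1}\sum_k\Psi(s_k,x^\circ(s_k))$ are within $\rho y+\tau$ of $y$, except with probability $4me^{-L}$. On that event the second average is at most
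$$\frac{1+\rho}{1-\rho}(\hat y+\tau)+\tau\le(1+3\rho)\hat y+3\tau,$$
so (1) is feasible.

Because $j$ is uniform and independent of the solver's input, $\mathbb E\Psi(s,\hat x(s))$ is the expectation of the left side of (1). This is at most $(1+3\rho)y+3\tau+4me^{-L}$. Finally, $3\tau\le6\rho/(mH)$. ∎

**Lemma 8 (Rollout).** *Let $(\hat\mu,g)$ be the output of Rollout and let $\mu=\mathbb E\hat\mu$. Then $\hat\mu\ge1$ and $\|\hat\mu\|_1\le2mH$. Moreover:*

*(a) There is a fixed vector $\mu^\circ$ such that, except with negligible probability, $0.9\mu^\circ\le\hat\mu\le1.2\mu^\circ$ and $\mu\le2\hat\mu$.*

*(b) $\mathbb EF_{1+\kappa\hat c}(\hat\mu,g)\le(1+O(1/H))\mu$.*

*(c) $\mathbb EF_{\bar c}(\mu,g)\le4\,\mathbb EF_{\hat c}(\hat\mu,g)+O(\delta/H)\mu$.*

*Proof.* The first two bounds follow from the terms with $t=0$ and from $1\le W_t\le1+\eta$.

(a) Let $h_i(\omega)\in[1,mH]$ be the expectation of $\sum_{t<T}\gamma^t\mathbb 1\{i_t=i\}$ under plan $\omega$, summed over the $m$ starting indices. Set $\mu_i^\circ=\mathbb E_Qh_i$.

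Given $\mathcal L$, the paths are independent. Their discounted visit counts at $i$ lie in $[0,H]$ and have total mean $n_0\mathbb E[h_i\mid\mathcal L]\ge n_0$. By Chernoff's bound, the total is within a factor $1\pm\eta$ of this mean except with probability $2e^{-L}$. Lemma 6(b) and the bounds on $W_t$ now give
$$(1-\eta)^2\mu^\circ\le\hat\mu\le(1+\eta)^3\mu^\circ$$
except with negligible probability. It follows that $\mu\le1.8\mu^\circ$, which proves (a).

(b) We first show that the cap on $W_t$ is almost never reached. Condition on all the plans and fix one path. Let $\pi_t$ be greedy for its $u_{t+1}$, and let $\hat u$ be the vector accompanying $\hat c$ in (4). Accuracy gives $r+\gamma M_{\pi_t}u_{t+1}\ge u_t-b$. Together with (4), this yields
$$\gamma\hat c^{\pi_t}\le(\hat u-u_t)-\gamma M_{\pi_t}(\hat u-u_{t+1})+3b.$$
Put $\phi_t=\hat u-u_t-3\delta\psi$, so that $\|\phi_t\|\le5\delta$. Applying (3) with $\Gamma=1$ gives
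$$\gamma\hat c^{\pi_t}\le\phi_t-M_{\pi_t}\phi_{t+1}+23\delta/H.$$
By telescoping, the expected remaining undiscounted cost from any time and index is at most
$$2(10\delta+23\delta T/H)\le R:=112\delta L.$$

By Markov's inequality, the remaining cost exceeds $3R$ with probability at most $1/3$. A single step costs at most $R$. Applying the Markov property at successive crossings shows that the total cost exceeds $4RL$ with probability at most $3^{-L}$. Since $4\kappa RL<\log(1+\eta)$, no path reaches the cap, except with negligible probability.

Next apply Lemma 7 conditionally on the plans and paths, and multiply by $2\|\hat\mu\|_1$. Taking expectations and using the tower property gives
$$\mathbb EF_{1+\kappa\hat c}(\hat\mu,g)\le(1+3\rho)y+28\rho,$$
where
$$y=\mathbb E\,\frac1{n_0}\sum_{\text{paths}}\sum_{t<T}\gamma^tW_t\big(1+\kappa\hat c(s_t,a_t)\big)e_{i_{t+1}}.$$
Up to a negligible error, we may replace $W_t(1+\kappa\hat c(s_t,a_t))$ by $W_{t+1}$. Then $\gamma y$ is the sum defining $\mu$, taken over $1\le t\le T$ instead of $0\le t<T$. The removed term is the all-ones vector, and the added term is negligible because $\gamma^T\le e^{-L}$. Hence $\gamma y\le\mu$. Since $\mu\ge1$ and $1/\gamma\le1+2/H$, part (b) follows.

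(c) Fix an admissible $(s,a)$ and let $h(\omega)=1+Hc_\omega(s,a)/\delta\in[1,5H]$. By Lemma 6(b) and Chernoff's bound, the average of $h$ over the drawn plans is at least $(1-\eta)^2\mathbb E_Qh$ except with probability $2e^{-L}$. On this event,
$$\bar c(s,a)\le2\hat c(s,a)+\delta/H.$$
In $F_{\bar c}(\hat\mu,g)$, the pair $(s,a)$ has weight at most $2mH\sum_iP_i(s)$. The exceptional events therefore contribute at most $2m^2HA\cdot4\delta\cdot2e^{-L}$ in expectation, which is negligible. No union bound over states is needed.

Using $\mu\le2\hat\mu$ from (a), we obtain
$$\mathbb EF_{\bar c}(\mu,g)\le4\,\mathbb EF_{\hat c}(\hat\mu,g)+\frac{2\delta}H\,\mathbb EF(\hat\mu,g)+\text{negligible}.$$
By (b), $\mathbb EF(\hat\mu,g)\le O(1)\mu$, which proves (c). ∎

**Lemma 9 (Removing the correlation).** *The policy $\pi=\mathbb Ef$ satisfies*
$$F(\mu,\pi)\le\mathbb EF(\hat\mu,g)+O(1/H)\mu.$$

*Proof.* Since $|\xi|\le1$, $f$ is a policy. For $\beta\in\mathbb R^m$ and a function $\chi$ on states, define the bilinear expression
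$$I(\beta,\chi)=\frac12\sum_i\beta_i\sum_{s,a}P_i(s)\,\chi(s)\big(g_1(a|s)-g_2(a|s)\big)z(s,a).$$
Since $g_1$ and $g_2$ have the same law as $g$,
$$F(\mu,\pi)=\mathbb EF(\mu,g)+\mathbb EI(\mu,\xi).\tag{5}$$

By Lemma 8(a), all ratios $\mu_{k,i}/\mu_{1,i}$ lie in $[\frac34,\frac43]$ except with negligible probability. In that case nothing is clipped in step 6.

Apply Lemma 7 to the construction of $\xi_k$, conditionally on everything before it, and multiply by $\|\mu_1\|_1$. The term $\frac12F(\mu_1,g_1)+\frac12F(\mu_1,g_2)$ cancels from the two sides, leaving
$$\mathbb EI(\mu_1,\xi_k)\le\mathbb EI(\mu_1-\mu_k,\xi_{k-1})+3\rho\,\mathbb E\big[F(\mu_1,g_1)+F(\mu_1,g_2)\big]+O(\rho).$$
By independence, $\mathbb EF(\mu_1,g_2)=\mathbb EF(\mu,g)$. By Lemma 8(a,b), both flows in the bracket have expectation at most $O(1)\mu$. Thus
$$\mathbb EI(\mu_1,\xi_k)\le\mathbb EI(\mu_1-\mu_k,\xi_{k-1})+O(\rho)\mu.\tag{6}$$

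For $k\ge3$, the vector $\mu_k$ is independent of $(g_1,g_2,\xi_{k-1})$. We may therefore replace it by $\mu$ in (6), which gives
$$\mathbb EI(\mu,\xi_{k-1})\le\mathbb EI(\mu_1,\xi_{k-1})-\mathbb EI(\mu_1,\xi_k)+O(\rho)\mu.$$
Sum this over $k=3,\dots,K+1$. The term containing $\xi_{K+1}$ is negligible, because $|\xi_{K+1}|\le4^{-L}$. Applying (6) once more with $k=2$ yields
$$\mathbb EI(\mu,\xi)\le\mathbb EI(\mu_1-\mu_2,1)+O(K\rho)\mu.$$
The first two runs are i.i.d., so
$$\mathbb EI(\mu_1-\mu_2,1)=\mathbb EF(\hat\mu,g)-\mathbb EF(\mu,g).$$
Substitute into (5) and use $K\rho=2/H$. ∎

*Proof of Theorem 3.* Since $f\le g_1+g_2$ pointwise, Lemma 8(c) gives
$$F_{\bar c}(\mu,\pi)\le8\,\mathbb EF_{\hat c}(\hat\mu,g)+O(\delta/H)\mu.$$
Multiply by $\kappa/8$, add Lemma 9, and use $\kappa\delta\le1$ and Lemma 8(b):
$$F_{1+\kappa\bar c/8}(\mu,\pi)\le\mathbb EF_{1+\kappa\hat c}(\hat\mu,g)+O(1/H)\mu\le(1+O(1/H))\mu.$$
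Proposition 2 now gives $\|G_\pi\bar c^\pi\|=O(L/\kappa)=O(\delta L^3)$.

Let $\bar u$ be the vector accompanying $\bar c$ in (4). By (3) and (4),
$$\bar u-q_\pi=G_\pi(\bar u-r-\gamma M_\pi\bar u)\le G_\pi\bar c^\pi+16\delta.$$
Since $\pi$ uses only admissible actions,
$$\|v^*-v_\pi\|\le2\delta+\|q^*-q_\pi\|\le19\delta+\|G_\pi\bar c^\pi\|=O(\delta L^3).$$
For large $C_1$ this is at most $\varepsilon/2$. The other half covers the replacement of inaccurate plans.

The $K+1$ libraries use $O(mH^3L^7/\delta^2)=O(mH^3L^{13}/\varepsilon^2)$ queries. The paths and the calls to Erase use $O(K(mn_0T+N))=O(mH^3L^4)$ more.

Evaluating $g_k$ requires one linear program of polynomial size. Evaluating $\xi_k$ requires one such program and the values of $g_1,g_2$ at $N$ states. The function $\xi_{k-1}$ enters only through the stored vector $\hat y$, so there is no recursive blow-up, and the computation is polynomial. ∎

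### A.4 Proof of Lemma 6 — The Library

#### A.4.1 Estimating Means from Noisy Bits

We estimate the mean of a function $X$ of a simulator sample, given a batch size $n$ and a bound $|\mathbb EX|=O(H)$. Perform $2L$ steps of binary search on this range. At a threshold $x$, take $18L^3$ new batches. Each batch emits one bit, which equals 1 with probability $\frac12+\alpha$ if the batch mean exceeds $x$, and with probability $\frac12-\alpha$ otherwise. Here $\alpha=1/(3L)$. The search follows the majority.

By Chebyshev's inequality, a batch mean is within $w=2\,\mathrm{sd}(X)/\sqrt n$ of $\mathbb EX$ with probability at least $3/4$. If $|x-\mathbb EX|>w$, each bit therefore has bias at least $\alpha/2$ in the correct direction. By Hoeffding's inequality, the majority errs with probability at most $e^{-L}$. Except with negligible probability, the final error is thus at most
$$\frac{2\,\mathrm{sd}(X)}{\sqrt n}+\frac{\delta}{20H}.\tag{7}$$

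#### A.4.2 Computing an Accurate Plan

It suffices to achieve accuracy with $O(\delta)$ and $O(b)$ in place of $\delta$ and $b$, since we can then divide $\delta$ by a constant.

An *epoch* starts from a vector $y_0$. First, it estimates each coordinate of $\mathcal By_0$ from $X=\hat r+\gamma v_{y_0}(s')$, with batch size $n_1=\lceil16H^3/\delta^2\rceil$. Write the result as $\mathcal By_0+\zeta$. Then, for $t<T$, it forms $y_{t+1}$ by adding to this vector an estimate of $\big(\gamma P_i(v_{y_t}-v_{y_0})\big)_i$, with batch size $n_2=\lceil1600H^2\rceil$. The next epoch starts from $y_T$.

We run $2L+1$ epochs starting from zero. The plan is $u_t=y_{T-t}$ from the last epoch.

Work on the event that (7) holds for all estimates. The bounds below show inductively that all the means are $O(H)$, as required. Let $E=\|y_0-q^*\|$. The first variable $X$ has standard deviation at most $1+\sigma_i+E$. Using $2\sigma_iH^{-3/2}\le\sigma_i^2/H^2+1/H$ in (7) gives
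$$|\zeta|\le b+\delta E/H.$$

Let $y^\circ$ be the fixed point of $y\mapsto\mathcal By+\zeta$, and let $E^\circ=\|y^\circ-q^*\|$. Its greedy policy $\pi^\circ$ has gaps at most $2E^\circ$. For an optimal policy $\pi^*$,
$$G_{\pi^*}\zeta\le y^\circ-q^*\le y^\circ-q_{\pi^\circ}=G_{\pi^\circ}\zeta.$$
By (3), $E^\circ\le\delta(6+4E^\circ)+\delta E$. Since $\delta\le1/8$, this gives $E^\circ\le12\delta+2\delta E$.

Write $y_{t+1}=\mathcal By_t+\zeta+\zeta_t$. By (7), $\|\zeta_t\|\le(\|y_t-y_0\|+\delta)/(20H)$. Put $d=\|y_0-y^\circ\|+\delta$. Induction using the $\gamma$-contraction of $\mathcal B$ shows that
$$\|y_t-y^\circ\|\le d,\qquad\|\zeta_t\|\le d/(10H).$$
Consequently $\|y_T-y^\circ\|\le(\gamma^T+0.1)d\le0.15d$, and
$$\|y_T-q^*\|\le E^\circ+0.15(E+E^\circ+\delta)\le14\delta+E/2.$$

Initially $E\le H$, so in the last epoch $E$, $E^\circ$ and $d$ are all $O(\delta)$. Its iterates satisfy $\|y_t-q^*\|=O(\delta)$ and $|y_{t+1}-\mathcal By_t|\le b+O(\delta/H)=O(b)$. This proves (a).

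The size and core pair of each batch are fixed in advance. All batches can therefore be stored as one *data set* $D$, whose size is
$$O\big(mL^5(n_1+Tn_2)\big)=O(mH^3L^5/\delta^2).$$
A library consists of $J=\lceil4e^4L/\eta^2\rceil$ independent data sets. To draw a plan, choose one of them uniformly and run the procedure on it with new randomness for the bits.

#### A.4.3 Hypercontractivity

In this subsection, $\|\cdot\|_p$ denotes the $p$-th moment norm of a random variable. Define $p$ by $1-1/p=1/L$. We claim that every nonnegative function $h$ of the emitted bits satisfies
$$\|\mathbb E[h\mid D]\|_L\le\|h\|_p.\tag{8}$$

First consider one bit $Y$, with $\Pr(Y=1\mid D)=\vartheta\in[\frac12-\alpha,\frac12+\alpha]$ and $\bar\vartheta=\mathbb E\vartheta$. Normalize so that $\mathbb Eh=1$, and write $h=1+t(Y-\bar\vartheta)$. Then $\mathbb E[h\mid D]\le e^{t(\vartheta-\bar\vartheta)}$, and Hoeffding's lemma gives
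$$\log\|\mathbb E[h\mid D]\|_L\le\frac{Lt^2\alpha^2}2=\frac{t^2}{18L}.$$
On the other hand, Jensen's and Pinsker's inequalities give
$$\log\|h\|_p\ge\frac{\mathbb E[h\log h]}L\ge\frac{(\mathbb E|h-1|)^2}{2L}=\frac{2t^2\bar\vartheta^2(1-\bar\vartheta)^2}L\ge\frac{9t^2}{128L}.$$
This proves (8) for one bit.

For several bits, use induction. Each bit depends only on its own batch and on the earlier bits. Let $D_1,Y_1$ be the first batch and bit, and let $D'$ be the remaining batches, which are independent of both. Then
$$\mathbb E[h\mid D]=\sum_y\Pr(Y_1=y\mid D_1)\,\mathbb E[h\mid Y_1=y,D'].$$
Put $h_1(y)=\mathbb E[h^p\mid Y_1=y]^{1/p}$. By Minkowski's inequality and the induction hypothesis, the $L$-th moment norm of the right side over $D'$ is at most $\mathbb E[h_1(Y_1)\mid D_1]$. By the one-bit case, the $L$-th moment norm of this over $D_1$ is at most $\|h_1\|_p=\|h\|_p$. This proves (8), with no dependence on the number of bits.

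A plan is a function of the bits. If $1\le h\le e^L$, then (8) gives
$$\|\mathbb E[h\mid D]\|_L\le e\,(\mathbb Eh)^{1/p}\le e\,\mathbb Eh.$$
Now $\mathbb E[h\mid\mathcal L]$ is the average of $J$ independent copies of $\mathbb E[h\mid D]$. Symmetrization and Khintchine's inequality yield
$$\big\|\mathbb E[h\mid\mathcal L]-\mathbb Eh\big\|_L\le2e\sqrt{L/J}\;\mathbb Eh\le\frac\eta e\,\mathbb Eh.$$
Markov's inequality for the $L$-th moment proves (b). ∎

### A.5 Proof of Proposition 4 — The Lower Bound

Take a complete binary tree with $k=2^d$ leaves, two actions, and zero rewards. Add two absorbing states with rewards $+1$ and $-1$. At a leaf, both actions stay put with probability $\gamma$ and enter each absorbing state with probability $1/(2H)$. This MDP has $4k+2=m$ pairs.

Suppose that a call at the root makes $n$ expected queries. One of the two subtrees is chosen with probability at most $\frac12$. Some leaf of that subtree receives at most $2n/k$ expected queries. Change the absorption probabilities of this leaf to $(1\pm\beta)/(2H)$, favoring the reward $+1$, where $\beta=50\varepsilon/H\le\frac12$.

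Each query at this leaf contributes KL divergence $-\log(1-\beta^2)/(2H)\le\beta^2/H$. Suppose $n\le kH/(16\beta^2)$. By the chain rule and Pinsker's inequality, the planner still chooses the other subtree with probability at least $\frac14$.

The modified leaf has value $\gamma\beta/(1-\gamma^2)\ge\beta H/3$, and $\gamma^d\ge\frac14$. The loss at the root is therefore at least $\beta H/48>\varepsilon$. Hence $n>kH/(16\beta^2)=\Omega(mH^3/\varepsilon^2)$. ∎

### A.6 Proof of Corollary 5 — Weak Features

Use tildes for the MDP with transitions $\sum_iz_i(s,a)P_i$ and rewards $\sum_iz_i(s,a)r_i$. It has the same simulator at the core pairs. The planner therefore induces the same policy $\pi$ in both MDPs, and Theorem 3 gives $\|\tilde v^*-\tilde v_\pi\|\le\varepsilon$.

Let $u_i=q^*(x_i)$ and $\varepsilon'=2\varepsilon_{\rm approx}$. Then $|q^*(s,a)-z(s,a)^\top u|\le\varepsilon'$. It follows that $\|v^*-v_u\|\le\varepsilon'$ and $\|\mathcal Bu-u\|\le\varepsilon'$, so $\|u-\tilde q^*\|\le H\varepsilon'$. Thus $w=v_u-\tilde v_\pi$ satisfies $\|w\|\le\varepsilon+H\varepsilon'$.

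Let $\Gamma(s)$ be the expected true gap of $\pi$ at $s$. We have
$$w(s)=\sum_a\pi(a|s)\big[v_u(s)-z(s,a)^\top u+z(s,a)^\top(u-\tilde q_\pi)\big]$$
and $(u-\tilde q_\pi)_i=\gamma P_i(v^*-\tilde v_\pi)\ge\gamma P_iw-\varepsilon'$. Writing $P_\pi,\tilde P_\pi$ for the state transition matrices, we get
$$w\ge\Gamma-3\varepsilon'+\gamma\tilde P_\pi w.$$
The true loss $\ell=v^*-v_\pi$ is nonnegative, so the total variation assumption gives
$$\ell=\Gamma+\gamma P_\pi\ell\le\Gamma+\gamma\tilde P_\pi\ell+\frac{\|\ell\|}{2H}.$$
Subtracting and applying $(I-\gamma\tilde P_\pi)^{-1}$ yields $\ell-w\le3H\varepsilon'+\|\ell\|/2$. Therefore
$$\|\ell\|\le2\varepsilon+8H\varepsilon'=2\varepsilon+16H\varepsilon_{\rm approx}.\qquad\blacksquare$$
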